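# The Cost of Close Eigenvalues in Computing the Largest Eigenvalue to High Accuracy

Claude

*Autonomous unpublished manuscript*

**1.** We ask how many matrix–vector products are needed, in exact arithmetic, to compute the largest eigenvalue of a real symmetric matrix when a few other eigenvalues may lie close to it. Fix $m\ge1$. Let $n>m$, $0<d\le1$ and $0\le\gamma\le d$. Let $\mathcal A$ be the class of real symmetric $n\times n$ matrices $A$ whose eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ satisfy

$$1+d\le\lambda_1\le3,\qquad \lambda_1-\lambda_2\ge\gamma,\qquad |\lambda_i|\le1\quad(i>m).\tag{1.1}$$

We write $\phi_i$ for orthonormal eigenvectors, $T_j,U_j$ for the Chebyshev polynomials, and $g=\operatorname{arccosh}(1+d)$. Constants denoted by $C$ depend only on $m$.

Two methods are classical. The first is the Lanczos (generalized gradient) method. If its unit starting vector has component $b$ along $\phi_1$, then by Kaniel [6, Lemma 5.1 and Theorem 5.2] its error after $k$ products is at most

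$$C\,b^{-2}\gamma^{-2(m-1)}e^{-2kg}.\tag{1.2}$$

Close eigenvalues thus affect only the constant, but the constant is unbounded as $\gamma\to0$. The second is the block Lanczos method with $m$ starting vectors. Its estimate does not involve $\gamma$, but decays only like $e^{-2kg/m}$ [9].

We determine how far these estimates can be improved. A *method* chooses vectors $v_1,\dots,v_k$ adaptively and possibly at random, receives $Av_1,\dots,Av_k$, and returns a number $\hat\lambda$. It *has $p$ starting vectors* if it draws independent standard Gaussian vectors $f_1,\dots,f_p$ and takes each $v_t$ in the span of these and of $Av_1,\dots,Av_{t-1}$. Its other computations are unrestricted. We require $|\hat\lambda-\lambda_1|\le\epsilon$ with probability at least $1/2$ for every $A\in\mathcal A$. Put

$$\kappa(s)=\frac{\log(1/\epsilon)+(s-1)\log\big(1/\max(\gamma,\epsilon)\big)}{2g}.\tag{1.3}$$

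Our asymptotic statements concern large matrices and high accuracy:

$$\epsilon\to0,\qquad n\ge\big(2m\,g^{-1}\log(1/\epsilon)\big)^2,\qquad \log n=o(\log(1/\epsilon)).\tag{1.4}$$

Here $d$ and $\gamma$ may vary with $\epsilon$.

Under (1.4), the least number of products is asymptotic to $\kappa(2m-1)$ for methods with one starting vector, and to $\kappa(m)$ for arbitrary methods. To leading order, then, **the factor $\gamma^{-2(m-1)}$ in (1.2) can be replaced by its square root, and no method does better.** For $\gamma=0$, close eigenvalues multiply the cost of the best method by exactly $m$, although only one number is wanted. With $p\le m$ starting vectors the best multiplier is exactly $2m-p$.

Section 2 attaches a space of polynomials to a method, and Section 3 proves a determinant inequality for it. Section 4 concerns Gaussian matrices. Section 5 combines these into the lower estimate, and Section 6 gives the methods that attain it.

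The delay that close eigenvalues cause in the Lanczos method was analyzed in [11], and the sharpness of its Chebyshev rate in [7]. Recent upper estimates for small blocks and clustered spectra are in [3, 8, 13]. The exponent $2m-1$ is familiar from the recovery of $m$ point masses from perturbed moments [12]. For arbitrary randomized methods, the closest lower estimate known to us is that of Simchowitz, El Alaoui and Recht [10]: in large dimension, approximating the whole leading $m$-dimensional eigenspace takes a number of products of order $m\,d^{-1/2}\log n$. Lower estimates for an eigenvalue without a gap are in [1], and for linear systems in [5]. These results do not give the factor $m$ for a single eigenvalue, the dependence on $\gamma$, or the constant in (1.3).

**2. The Auxiliary Space $V$.** The first proposition is a form of the known reduction of adaptive methods to Krylov methods (cf. [4, 5]). This form does not increase the number of products.

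PROPOSITION 2.1. *For every method using $k$ products there is a method with $k$ starting vectors and $k$ products whose worst probability of success on $\mathcal A$ is at least as large.*

*Proof.* Apply the given method to $W^TAW\in\mathcal A$, where $W$ is a Haar orthogonal matrix that is sampled only as needed. At each moment $W$ is known on a subspace $L$. Conditionally it is a uniformly distributed isometry from $L^\perp$ to $(WL)^\perp$.

When $Wv_t$ is needed, send the direction of the component of $v_t$ in $L^\perp$, if that component is nonzero, to the direction of the projection of $f_t$ on $(WL)^\perp$. Enlarge $L$ and form $AWv_t$. To apply $W^T$ to this vector, send the direction of its component in $(WL)^\perp$, if nonzero, to a uniform random direction in $L^\perp$, and enlarge $L$ again. Throughout, $WL$ lies in the span of the $f_i$ already used and the products already formed. ∎

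Now consider a method with $p$ starting vectors. Let $F=[f_1,\dots,f_p]$ and $y_i=F^T\phi_i$. For a polynomial $q=\sum_jc_jU_j$ with coefficients $c_j\in\mathbb R^p$, define

$$\|q\|^2=\sum_j\|c_j\|^2,\qquad q[A]=\sum_jU_j(A)Fc_j,\qquad Nq=\sum_jc_{j+1}U_j .$$

Then

$$(q[A],\phi_i)=(y_i,q(\lambda_i)).\tag{2.1}$$

We can write $v_t=q_t[A]$, where $q_t=c+xr$ with $c\in\mathbb R^p$ and $r$ in the span of $q_1,\dots,q_{t-1}$. Let $V$ be the span of $q_1,\dots,q_k$, and let $H$ be the span of $v_1,\dots,v_k$. The elements of $V$ have degree less than $k$, and $H=\{q[A]:q\in V\}$.

PROPOSITION 2.2. *$V$ is invariant under $N$.*

*Proof.* The recurrence $2xU_j=U_{j+1}+U_{j-1}$ gives $N(c+xr)=(r+N^2r)/2$. Use induction on $t$. ∎

**3. A Determinant Inequality.** Let $Y$ be the $m\times p$ matrix with rows $y_1^T,\dots,y_m^T$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $\Gamma=2(\Lambda-\lambda_1I)$. Define $z>1$ by $z+z^{-1}=2\lambda_1$. Let $E:V\to\mathbb R^m$ send $q$ to the first $m$ of the numbers (2.1).

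THEOREM 3.1. *Suppose that $h_1,\dots,h_m\in V$ satisfy $Eh_i=e_i$ and $\|h_i\|\le\omega_i$. Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_m)$. Then*

$$\det\big(\Gamma^2+m\,\Omega YY^T\Omega\big)\ \ge\ (2\lambda_1-2)^{2m}z^{-2k}.\tag{3.1}$$

*Proof.* Regard $N$ as an operator on $V$. It is a nilpotent contraction. If $E_0q=c_0$, the map $q\mapsto(E_0q,Nq)$ is an isometry.

We have $E=\sum_jU_j(\Lambda)YE_0N^j$. By the recurrence for $U_j$, this gives $E-2\Lambda EN+EN^2=YE_0$. Hence $E=XR$, where

$$X=YE_0+\Gamma EN,\qquad R=(I-2\lambda_1N+N^2)^{-1}.$$

With $M=EE^T$, the isometry gives $XX^T\preceq YY^T+\Gamma M\Gamma$.

Next write

$$R=z\,\Theta\,(zI-N)^{-2},\qquad \Theta=(zI-N)(I-zN)^{-1}.$$

For $q\in V$,

$$\|(zI-N)q\|^2-\|(I-zN)q\|^2=(z^2-1)\big(\|q\|^2-\|Nq\|^2\big)\ge0 .$$

So every singular value of $\Theta$ is at least 1. Their product is $\det\Theta=z^{\dim V}\le z^k$, since $N$ is nilpotent. Also $\|z(zI-N)^{-2}\|\le z/(z-1)^2=(2\lambda_1-2)^{-1}$. The product of the $m$ largest singular values of $R$ is therefore at most $z^k(2\lambda_1-2)^{-m}$, and

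$$\det M\le z^{2k}(2\lambda_1-2)^{-2m}\det(YY^T+\Gamma M\Gamma).\tag{3.2}$$

The ratio $\det(YY^T+\Gamma M\Gamma)/\det M$ is nonincreasing in the positive definite matrix $M$. Indeed, for an invertible symmetric $\Gamma$ it equals

$$\det\Gamma^2\cdot\det(I+Y^T\Gamma^{-1}M^{-1}\Gamma^{-1}Y),$$

and the general case follows by continuity. The hypothesis gives $M\succeq\omega_i^{-2}e_ie_i^T$ for each $i$, so $M\succeq m^{-1}\Omega^{-2}$. At the latter matrix the ratio is the left side of (3.1), which now follows from (3.2). ∎

*Remark.* For $p=1$ the left side of (3.1) is $4^{m-1}m\,\omega_1^2\,[\,y_1\prod_{i=2}^m(\lambda_1-\lambda_i)]^2$. The bracket is the one in Kaniel's Lemma 5.1, so (3.1) extends that factor to several starting vectors and arbitrary choices of products. The identity used for $\Theta$ is standard in the theory of contractions. A determinant also measures progress, in a different way, in [10].

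**4. A Property of Gaussian Matrices.** Call a random symmetric operator $Z$ on a Euclidean space *Gaussian* if its density is proportional to $\exp(-\operatorname{tr}Z^2/4)$.

Let $Z$ be Gaussian on $\mathbb R^n$. Let $w_1,\dots,w_k$ be chosen successively, each being zero or a unit vector orthogonal to its predecessors. Let $\mathcal F_t$ be generated by $Zw_1,\dots,Zw_t$ and by auxiliary randomness independent of $Z$. We assume that $w_t$ is $\mathcal F_{t-1}$-measurable. Let $P_t$ be the orthogonal projection on the complement of $w_1,\dots,w_t$.

PROPOSITION 4.1. *Given $\mathcal F_t$, the matrix $Z-P_tZP_t$ is determined and $P_tZP_t$ is Gaussian on the range of $P_t$. The same holds when $t$ is a stopping time.*

This is well known (cf. [10]). It follows by induction from the orthogonal invariance of $Z$ and the independence of its entries.

Let $J$ consist of the first $m$ columns of the identity, and let $G=J^TZJ$. We show that locating the largest eigenvalue $\lambda_1(G)$ requires the $w_t$ to reach every direction of the range of $J$.

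THEOREM 4.1. *Let $\xi$ be $\mathcal F_k$-measurable. The probability that both*

$$|\xi-\lambda_1(G)|\le2/k\qquad\text{and}\qquad\lambda_{\min}\big(J^T(I-P_k)J\big)<k^{-2m}\tag{4.1}$$

*tends to zero as $k\to\infty$, uniformly in $n$ and in the rules for choosing $w_t$ and $\xi$.*

*Proof.* Suppose that the probability is at least $c>0$ along a sequence $k\to\infty$.

Put $a_t=J^Tw_t$. We build an orthonormal basis $r_1,\dots,r_m$ of $\mathbb R^m$. Given $r_1,\dots,r_j$ with $0\le j<m$, let $R_j$ be their span and $Q_j$ the projection on $R_j^\perp$. If some $t$ has $\|Q_ja_t\|>1/k$, take the least such $t$ and put

$$t_j=t-1,\qquad r_{j+1}=Q_ja_t/\|Q_ja_t\|.$$

Otherwise put $t_j=k$ and choose a unit vector $r_{j+1}\in R_j^\perp$ by a fixed measurable rule. Then $t_j$ is a stopping time, $r_1,\dots,r_{j+1}$ are $\mathcal F_{t_j}$-measurable, and

$$\|(I-P_{t_j})JQ_j\|^2\le\sum_{t\le t_j}\|Q_ja_t\|^2\le1/k.\tag{4.2}$$

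If $t_{m-1}<k$, the $m$ selected vectors $a_t$ have a determinant of modulus at least $k^{-m}$. Since $J^T(I-P_k)J=\sum a_ta_t^T\preceq I$, the second inequality in (4.1) then fails. We may therefore set $\xi=\infty$ when $t_{m-1}<k$. This makes $\xi$ measurable with respect to $\mathcal F_{t_{m-1}}$.

Let $J_j$ be the partial isometry in the polar decomposition of $P_{t_j}JQ_j$. By (4.2), $J_j^TJ_j=Q_j$ and $\|J_j-JQ_j\|\le2k^{-1/2}$. Put

$$X_j=J_j^TZJ_j,\qquad G_j=J^T(Z-J_jX_jJ_j^T)J .$$

Proposition 4.1 gives the following property.

(∗) Given $G_j,r_1,\dots,r_{j+1}$, and also $\xi$ when $j=m-1$, the operator $X_j$ is Gaussian on $R_j^\perp$ and vanishes on $R_j$.

Moreover $G-G_j-X_j\to0$ in probability. The variables $G,G_j,X_j,r_j$ and $\xi\in[-\infty,\infty]$ are tight, so we may pass to a joint limit in law along a subsequence. Property (∗) says that a joint law is unchanged when $X_j$ is replaced by $Q_jG'Q_j$, with $G'$ an independent Gaussian matrix. It therefore holds in the limit. In the limit we also have

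$$G=G_j+X_j\quad(0\le j<m),\qquad \Pr(\xi=\lambda_1(G))\ge c.\tag{4.3}$$

We prove by induction that, for $j<m$, almost surely $R_j$ contains no eigenvector of $G$. This is trivial for $j=0$. Assume it for $j$, and condition on the variables listed in (∗).

For a fixed real $x$, the polynomial $X\mapsto\det(G_j+X-xI)$, on symmetric operators $X$ of $R_j^\perp$, is not identically zero. Otherwise it would vanish at $X=iQ_j$. A null vector $h$ would then satisfy $Q_jh=0$, as the imaginary part of the quadratic form shows. Since $G=G_j$ on $R_j$, the real or imaginary part of $h$ would be an eigenvector of $G$ in $R_j$. Hence:

(∗∗) A number determined by the conditioning is almost surely not an eigenvalue of $G$.

Suppose that $j\le m-2$, and write $G$ in blocks with respect to $R_j\oplus R_j^\perp$. Only $G_{22}$ is still random. By (∗∗), almost surely $G$ and $G_{11}$ have no common eigenvalue. An eigenvector of $G$ in $R_{j+1}$, with eigenvalue $x$, then has a nonzero component along $r_{j+1}$. Eliminating its other components gives

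$$G_{22}r_{j+1}=\big(xI+G_{21}(G_{11}-xI)^{-1}G_{12}\big)r_{j+1}.$$

As $x$ varies, the right side traces a fixed rational curve. The left side has a density in $R_j^\perp$, whose dimension is at least 2. So such an eigenvector exists with probability zero, and the induction is complete.

For $j=m-1$, (∗∗) applied to $\xi$ contradicts (4.3). ∎

**5. The Lower Estimate.** In the next two lemmas, "with high probability" means with probability tending to 1 as $k\to\infty$, uniformly in everything but $m$. We write $a\lesssim a'$ for $a\le k^Ca'$, and we assume

$$1\le p\le k,\qquad n=m+kp,\qquad d\ge k^{-2},\qquad \max(\gamma,\epsilon)\le k^{-2m-18}.\tag{5.1}$$

Let $x_1,\dots,x_k$ be the zeros of $U_k$, and let $D$ be diagonal with each $x_l$ repeated $p$ times. Put

$$\nu=1+d+k^{-2},\qquad\sigma=k^{-15},\qquad\delta=k^{16}\max(\gamma,\epsilon),\qquad S=\operatorname{diag}(\sqrt\delta\,I_m,\ I_{kp}).$$

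Our example is

$$A=\operatorname{diag}(\nu I_m,D)+\sigma SZS,\tag{5.2}$$

where $Z$ is Gaussian and independent of the method's randomness. The cluster is split by a block of order $\delta$, and this block is masked by off-diagonal noise of order $\sqrt\delta$. Let $\Pi$ be the projection on the span of $\phi_1,\dots,\phi_m$.

LEMMA 5.1. *With high probability $A\in\mathcal A$, $\log z\le g+2/k$, $\|\Gamma\|\le\delta$, $\|Y\|\le k^2$, and*

$$|\lambda_i-\nu-\sigma\delta\,\lambda_i(G)|\le k^{-7}\sigma\delta\quad(i\le m),\qquad\|\Pi-JJ^T\|\le\sqrt\delta,\tag{5.3}$$

$$\|q\|\le k^4\,\|(I-\Pi)q[A]\|\qquad\text{for all }q\text{ of degree less than }k.\tag{5.4}$$

*Proof.* With high probability $\|Z\|\le k^3$, by Markov's inequality for $\operatorname{tr}Z^2$. The perturbation in (5.2) then has norm at most $k^{-12}$. Hence $|\lambda_i-\nu|\le k^{-12}$ for $i\le m$. The other eigenvalues of $A$, and those of its trailing block $A_{22}$, lie in $[-1,1]$. The bound on $\log z$ follows because $\operatorname{arccosh}(1+x)$ is subadditive and at most $\sqrt{2x}$.

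By the law of inertia, for $i\le m$ the number $\lambda_i$ is the $i$th eigenvalue of

$$\nu I+\sigma\delta G+A_{12}(\lambda_iI-A_{22})^{-1}A_{21}.$$

The last term has norm at most $k^{-24}\delta/d\le k^{-7}\sigma\delta$. This proves the first part of (5.3) and the bound on $\Gamma$. If $m\ge2$, it also gives $\lambda_1-\lambda_2\ge\gamma$ with high probability, since $\sigma\delta\ge k\gamma$ and $G$ almost surely has simple eigenvalues. If $m=1$, then $\lambda_1-\lambda_2\ge d\ge\gamma$. Thus $A\in\mathcal A$. Next,

$$\|\Pi-JJ^T\|=\|(I-\Pi)J\|\le d^{-1}\|(A-\nu I)J\|\le k^{-10}\sqrt\delta .$$

Given $A$, the $y_i$ are independent standard Gaussian vectors. With high probability $\sum\|y_i\|^2\le k^4$, which bounds $Y$. Let $Y_l$ be the $p\times p$ matrix whose rows are the $y_i^T$ for the eigenvalues near $x_l$. The distance of a row from the span of the other rows is distributed as the modulus of a standard Gaussian variable. So with probability at least $1-1/k$ all $kp$ distances exceed $k^{-3}$, and then $\|Y_l^{-1}\|^2\le k^7$ for all $l$. Gauss quadrature for the $U_j$ has weights at most 1, so

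$$\|q\|^2\le\sum_l\|q(x_l)\|^2\le k^7\sum_l\|Y_lq(x_l)\|^2 .$$

On $[-1,1]$ we have $\|q(x)\|\le k^{3/2}\|q\|$. Hence $\|q'(x)\|\le k^{7/2}\|q\|$ there, by the Markov inequality for polynomials. Replacing the $x_l$ by the true eigenvalues changes $(\sum_l\|Y_lq(x_l)\|^2)^{1/2}$ by at most $k^{2-12+7/2}\|q\|$. With (2.1) this gives (5.4). ∎

LEMMA 5.2. *Apply a method with $p$ starting vectors and $k$ products to (5.2). With high probability, either $|\hat\lambda-\lambda_1|>\epsilon$, or there are $h_1,\dots,h_m\in V$ with*

$$Eh_i=e_i,\qquad\|h_1\|\lesssim\sqrt\epsilon,\qquad\|h_i\|\lesssim\sqrt\delta\quad(i\le m).$$

*Proof.* Receiving $Av_t$ is equivalent to receiving $ZSv_t$. So Section 4 applies, with the $w_t$ obtained by orthonormalizing the $Sv_t$. Then $P=P_k$ is the projection on $(SH)^\perp$. We work on the event that $|\hat\lambda-\lambda_1|\le\epsilon$ and the conclusions of Lemma 5.1 hold.

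By (5.3), the number $\xi=(\hat\lambda-\nu)/(\sigma\delta)$ is within $2/k$ of $\lambda_1(G)$. By Theorem 4.1 we may assume that $J^T(I-P)J\succeq k^{-2m}I$. Every unit vector $u\in\mathbb R^m$ then equals $J^Tw$ for some $w\in SH$ with $\|w\|\le k^m$. The vector $\sqrt\delta\,S^{-1}w$ lies in $H$ and is within $k^m\sqrt\delta$ of $Ju$.

By (5.3), every unit vector in the range of $\Pi$ is therefore within $2k^m\sqrt\delta\le2/k$ of $H$. Let $\Phi=[\phi_1,\dots,\phi_m]$ and let $P_H$ be the projection on $H$. The columns of $P_H\Phi(\Phi^TP_H\Phi)^{-1}$ are vectors

$$\phi_i+\eta_i\in H,\qquad\Pi\eta_i=0,\qquad\|\eta_i\|\lesssim\sqrt\delta .\tag{5.5}$$

We now improve the first of these. Given $\mathcal F_k$, write $Z=Z^\circ+\tau P$ with $\tau=\operatorname{tr}(PZ)/\operatorname{tr}P$. By Proposition 4.1, $\tau$ is independent of $Z^\circ$ and normal with variance $2/\operatorname{tr}P$, so its density is at most $k$. As a function of $\tau$, $\lambda_1$ is nondecreasing, with derivative $\sigma\|PS\phi_1\|^2$ almost everywhere.

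The set of $\tau$ for which $|\lambda_1-\hat\lambda|\le\epsilon$ and this derivative exceeds $k^2\epsilon$ thus has length at most $2/k^2$. Discarding an event of probability at most $2/k$, we obtain $\|PS\phi_1\|\lesssim\sqrt\epsilon$. This means that $\phi_1=v+x$ with $v\in H$ and $\|Sx\|\lesssim\sqrt\epsilon$.

Now $\|x\|\le\|Sx\|/\sqrt\delta$, and so (5.3) gives $\|(I-\Pi)x\|\le2\|Sx\|$. The vector

$$v+\sum_{i\le m}(x,\phi_i)(\phi_i+\eta_i)=\phi_1-(I-\Pi)x+\sum_{i\le m}(x,\phi_i)\eta_i$$

lies in $H$. Hence we may take $\|\eta_1\|\lesssim\sqrt\epsilon$ in (5.5). Choose $h_i\in V$ with $h_i[A]=\phi_i+\eta_i$, and apply (5.4). ∎

THEOREM 5.1. *Let $c>0$, and let $k$ be sufficiently large in terms of $m$ and $c$. Let $d\ge k^{-2}$, $1\le p\le k$ and $n\ge m+kp$. Suppose that a method with $p$ starting vectors and $k$ products has error at most $\epsilon$ with probability at least $c$ for every $A\in\mathcal A$. Then*

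$$\epsilon\,\max(\gamma,\epsilon)^{s-1}\ge k^{-C}e^{-2kg},\qquad s=2m-\min(p,m).\tag{5.6}$$

*If $n\ge m+k^2$, the same holds with $s=m$ for an arbitrary method.*

*Proof.* Assume first that $\max(\gamma,\epsilon)\le k^{-2m-18}$. We may take $n=m+kp$. For larger $n$, append a zero block to the matrix and treat the additional coordinates of $F$ as auxiliary randomness.

With positive probability, the method succeeds on (5.2) and the conclusions of both lemmas hold. Apply Theorem 3.1 with $\omega_1^2=k^C\epsilon$ and $\omega_i^2=k^C\delta$ for $i\ge2$. The first diagonal entry of $\Gamma$ is zero, so $\Omega^{-2}\Gamma^2\preceq\delta I$. The rank of $Y$ is at most $\min(p,m)$. Hence

$$(2d)^{2m}e^{-2kg-4}\le\det\Omega^2\cdot\det(\delta I+mYY^T)\lesssim\epsilon\,\delta^{m-1}\cdot\delta^{m-\min(p,m)} ,$$

which is (5.6).

If $\epsilon>k^{-2m-18}$, then (5.6) is trivial. This settles $m=1$, where the class does not depend on $\gamma$ and we may put $\gamma=0$. That class is contained in the class for every $m$, so $\epsilon\ge k^{-C}e^{-2kg}$ always holds. This gives (5.6) in the remaining case $\gamma>k^{-2m-18}$.

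The last assertion follows from Proposition 2.1. ∎

The ordinary block Lanczos method gives each starting vector the same number of products. This can cost more.

THEOREM 5.2. *In Theorem 5.1 let $\gamma=0$, let $p$ divide $k$, and let the $v_t$ be the vectors $A^jf_i$ with $0\le j<k/p$. Put $\ell=\lceil m/p\rceil$. Then $\epsilon^{2\ell-1}\ge k^{-C}e^{-2kg/p}$.*

*Proof.* As before we may assume (5.1), success on (5.2), and the conclusions of both lemmas. Since $p(\ell-1)<m$, there is a unit vector $u$ orthogonal to the columns of $\Gamma^jY$ for $0\le j<\ell-1$. The polynomial $q=\sum u_ih_i$ has degree less than $k/p$ and satisfies $Eq=u$, $\|q\|\lesssim\sqrt\delta$.

In the identity $1=\sum_iu_i(y_i,q(\lambda_i))$, expand $q$ about $\lambda_1$. The terms of order below $\ell-1$ cancel. By the inequalities of Markov and Chebyshev for polynomials, $\|q^{(\ell-1)}(x)\|\lesssim z^{k/p}\|q\|$ on $[1,\lambda_1]$. Thus $1\lesssim\delta^{\ell-1/2}e^{kg/p}$. ∎

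**6. Methods That Attain the Estimate.** Each method below returns the largest Ritz value of $A$ on a subspace $H$, that is, the maximum of the Rayleigh quotient on $H$.

We use the inequality of Carbery and Wright [2]: a nonzero polynomial $\Delta$ of degree at most $m$ in independent Gaussian variables satisfies $\Pr(|\Delta|\le t\|\Delta\|_{L^2})\le Ct^{1/m}$. For the use of such inequalities on random block Krylov matrices, see [3].

LEMMA 6.1. *Let $\theta_1=0$ and $\theta_2,\dots,\theta_m\ge1$. Let $\ell_1,\dots,\ell_p\ge0$ be integers with sum $m$. Let $a_{ji}$ be independent centered Gaussian variables, of variance 1 for $j=1$ and of arbitrary variances otherwise. For $0<\alpha<1$, with probability at least $1-\alpha$ there are polynomials $r_i$ of degree less than $\ell_i$, with coefficients bounded by $C\alpha^{-C}$, such that*

$$\sum_ia_{1i}r_i(0)=1,\qquad\sum_ia_{ji}r_i(\theta_j)=0\quad(2\le j\le m).$$

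*Proof.* The set of data for which a solution with a given bound exists is closed. By passing to a limit, we may therefore assume that the $\theta_j$ are distinct and the variances positive. By Laplace expansion, the determinant of the system is

$$\Delta=\sum\pm\prod_i\Big(\operatorname{Van}(I_i)\prod_{j\in I_i}a_{ji}\Big).$$

The sum is over partitions of $\{1,\dots,m\}$ into sets $I_i$ of sizes $\ell_i$, and $\operatorname{Van}(I_i)$ is the Vandermonde determinant of the corresponding nodes.

The numerator in Cramer's rule for a coefficient of $r_i$ is the same sum with two changes. Only partitions with $1\in I_i$ occur, and $a_{1i}$ is replaced by a coefficient of $\prod_{j\in I_i\setminus\{1\}}(1-x/\theta_j)$. That coefficient has modulus at most $2^m$.

Different partitions give orthogonal monomials, so each numerator has $L^2$ norm at most $2^m\|\Delta\|_{L^2}$. Apply Markov's inequality to the numerators and the Carbery–Wright inequality to $\Delta$. ∎

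THEOREM 6.1. *Let $0<\epsilon\le1$ and $p\le m$. Let $\ell_1,\dots,\ell_p\ge1$ be integers with sum at least $m$. Let $H$ be spanned by the vectors $A^jf_i$, $0\le j<k_i$, where*

$$2gk_i\ge\log\frac1\epsilon+2(\ell_i-1)\log\frac1{\max(\gamma,\epsilon)}+C\log n .\tag{6.1}$$

*For a suitable $C$ and every $A\in\mathcal A$, the largest Ritz value on $H$ has error at most $\epsilon$ with probability at least $1-1/n$. It takes $\sum k_i$ products.*

*Proof.* It suffices to reach the error $2\epsilon$, since $C$ can be enlarged. Put

$$\rho=\max(\gamma,\epsilon),\qquad\theta_j=(\lambda_1-\lambda_j)/\rho,\qquad\tau_i(x)=T_{k_i-m}(x)/T_{k_i-m}(\lambda_1).$$

Let $I$ consist of 1 and of those $j\le m$ with $\theta_j\ge1$. Decrease the $\ell_i$, allowing zero, until their sum is $|I|$. Apply Lemma 6.1 to the indices in $I$, with $a_{ji}=\tau_i(\lambda_j)(f_i,\phi_j)$ and $\alpha=1/(2n)$. The vector

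$$v=\sum_ir_i\big((\lambda_1-A)/\rho\big)\,\tau_i(A)f_i\in H$$

has component 1 along $\phi_1$, and component 0 along the other $\phi_j$ with $j\in I$.

With probability at least $1-1/(2n)$, all $\|f_i\|$ are at most $Cn$. On $[-1,1]$ we have $|\tau_i|\le2e^{-(k_i-m)g}$. So (6.1) gives $\|(I-\Pi)v\|^2\le\epsilon/4$.

An index $j\le m$ outside $I$ satisfies $\gamma\le\lambda_1-\lambda_j<\rho$, and hence $\lambda_1-\lambda_j<\epsilon$. The Rayleigh quotient of $v$ is therefore at least $\lambda_1-\epsilon-4(\epsilon/4)$. ∎

For $p=1$ this is Kaniel's argument, except that the eigenvalues within $\epsilon$ of $\lambda_1$ are not removed. For $p=m$ it is the classical block argument. When $\epsilon<\gamma$, we can save products by using the block only until the splitting is resolved.

THEOREM 6.2. *Assume (1.4) and $\epsilon<\gamma$. There is a method with $m$ starting vectors that uses $(1+o(1))\kappa(m)$ products and has error at most $\epsilon$ with probability $1-o(1)$, uniformly on $\mathcal A$.*

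*Proof.* Put $\ell=\lceil g^{-1}(\log(1/\epsilon)\log n)^{1/2}\rceil$. Let $k_0$ be the least integer for which $\omega=9n^2e^{-k_0g}$ satisfies $\omega^2\le\gamma e^{-\ell g}/8$. By (1.4), eventually $k_0\le n$ and $d\ge1/n$.

Begin with the span $H$ of all $A^jf_i$, $j\le k_0$. Then repeat the following cycle: take a unit Ritz vector $\psi$ for the largest Ritz value $\mu$, and adjoin the vectors $A^j\psi$, $j<\ell+m$, to $H$.

Call $j\le m$ *near* if $\lambda_1-\lambda_j<n^{-2}$, and *far* otherwise. For near $j$ we have $T_{k_0}(\lambda_j)\ge e^{k_0g}/9$. With probability $1-o(1)$ we have $\|FY^{-1}\|\le n^2$. For each near $j$, the space $H$ then contains

$$T_{k_0}(A)FY^{-1}e_j/T_{k_0}(\lambda_j)=\phi_j+\eta_j,\qquad\Pi\eta_j=0,\quad\|\eta_j\|\le\omega .$$

In particular $\lambda_1-\mu\le4\omega^2\le\gamma/2$ from the start.

In any cycle write $\psi=\sum_{j\le m}a_j\phi_j+w$ with $\Pi w=0$. Then $a_1^2\ge1/2$ and $\|w\|^2\le(\lambda_1-\mu)/d$. For near $j\ne1$, the residual $(A-\mu)\psi$ is orthogonal to $\phi_j+\eta_j$. This gives

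$$(\mu-\lambda_j)a_j=((A-\mu)w,\eta_j),\qquad\text{so}\qquad|a_j|\le8\omega\|w\|/\gamma .$$

Let

$$q(x)=\frac{T_\ell(x)}{T_\ell(\lambda_1)}\prod_{j\text{ far}}\frac{x-\lambda_j}{\lambda_1-\lambda_j}.$$

Then $|q|\le n^C$ on $[-1,\lambda_1]$, and $|q|\le n^Ce^{-\ell g}$ on $[-1,1]$. The enlarged space contains

$$q(A)\psi-\sum_{j\ne1\text{ near}}a_jq(\lambda_j)(\phi_j+\eta_j)=a_1\phi_1+w',$$

where $\Pi w'=0$ and $\|w'\|\le n^C(e^{-\ell g}+\omega^2/\gamma)\|w\|$. So each cycle multiplies $\lambda_1-\mu$ by at most $n^Ce^{-2\ell g}$, at a cost of at most $\ell+m$ products.

By (1.4), $\log n=o(\ell g)$ and $\ell g=o(\log(1/\epsilon))$. The initial block and the cycles together therefore take at most

$$\frac{m\log(1/\gamma)+\log(\gamma/\epsilon)+o(\log(1/\epsilon))}{2g}=(1+o(1))\kappa(m)$$

products. ∎

We can now collect the results. Let $K$ be the least number of products with which some method has error at most $\epsilon$, with probability at least $1/2$, for every $A\in\mathcal A$. Define $K_p$ in the same way for methods with $p$ starting vectors.

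THEOREM 6.3. *Fix $m$ and $p$, put $s=2m-\min(p,m)$, and assume (1.4).*

*(a) $K\sim\kappa(m)$.*

*(b) $K_p\ge(1-o(1))\kappa(s)$. Moreover $K_p\sim\kappa(s)$ if $p=1$, or $p\ge m$, or $\gamma\le\epsilon$.*

*(c) If $\gamma=0$, the number of products needed by the block Lanczos method with $p$ Gaussian starting vectors is asymptotic to $p\,(2\lceil m/p\rceil-1)\log(1/\epsilon)/(2g)$.*

*Proof.* Fix $0<\beta<1$. Let $k$ be $\beta$ times the asserted number, rounded down (in (c), to a multiple of $p$). By (1.4), $k\to\infty$, and the conditions on $d$ and $n$ in Theorems 5.1 and 5.2 eventually hold. Since $\log k=o(\log(1/\epsilon))$, those theorems exclude success with at most $k$ products.

For the upper estimates in (a) and (b), use Theorem 6.1 with $\min(p,m)$ starting vectors and $\sum\ell_i=m$ when $p=1$ or $\gamma\le\epsilon$. Use Theorem 6.2 when $p\ge m$ and $\gamma>\epsilon$, and note that $K\le K_m$. For (c), take every $\ell_i=\lceil m/p\rceil$ in Theorem 6.1, ignoring the surplus starting vectors if $p>m$. ∎

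*Example.* Let $m=3$ and $\gamma=0$. Take as unit $\log(1/\epsilon)/(2g)$, the cost of an isolated eigenvalue. Under (1.4) the costs are:

| Starting vectors | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Block Lanczos | 5 | 6 | 3 | 4 |
| Best method | 5 | 4 | 3 | 3 |

Thus a block of two is worse than a single vector. Two Krylov sequences with lengths in the ratio $3:1$ are better than either.

*Remark.* For two close eigenvalues, the case of Kaniel's Theorem 5.2, parts (a) and (b) cover every $p$ and $\gamma$. When $1<p<m$ and $\gamma>\epsilon$, we have proved only the lower estimate in (b). We have also not determined the leading constant when $\log n$ is comparable with $\log(1/\epsilon)$ or larger.

---

1. M. Braverman, E. Hazan, M. Simchowitz & B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.

2. A. Carbery & J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, v. 8, 2001, pp. 233–248.

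3. T. Chen, E. N. Epperly, R. A. Meyer, C. Musco & A. Rao, "Does block size matter in randomized block Krylov low-rank approximation?," arXiv preprint, 2025.

4. S. Chewi, J. de Dios Pont, J. Li, C. Lu & S. Narayanan, "Query lower bounds for log-concave sampling," *Proc. FOCS*, 2023.

5. M. Dereziński, E. N. Epperly & R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

6. S. Kaniel, "Estimates for some computational techniques in linear algebra," *Math. Comp.*, v. 20, 1966, pp. 369–378.

7. R.-C. Li, "Sharpness in rates of convergence for the symmetric Lanczos method," *Math. Comp.*, v. 79, 2010, pp. 419–435.

8. R. A. Meyer, C. Musco & C. Musco, "On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation," *Proc. SODA*, 2024.

9. Y. Saad, "On the rates of convergence of the Lanczos and the block-Lanczos methods," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 687–706.

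10. M. Simchowitz, A. El Alaoui & B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *Proc. STOC*, 2018.

11. A. van der Sluis & H. A. van der Vorst, "The convergence behavior of Ritz values in the presence of close eigenvalues," *Linear Algebra Appl.*, v. 88/89, 1987, pp. 651–694.

12. Y. Wu & P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, v. 48, 2020, pp. 1981–2007.

13. "Sharp bounds for cluster robustness of randomized small-block Lanczos methods," arXiv:2612.20030, 2026.
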